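# A Short Proof of the Tracking Error Bound for Online Leader Selection, With a Correction for Weights Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online leader selection method of Franchi and Robuffo Giordano rests on an exponential bound for a weighted error metric. The bound concerns first-order agents, over an interval in which the leader, the reference velocity and the connected undirected communication graph are fixed. Its original proof computes the whole spectrum of a block matrix. Under the same gain condition, we give a proof based on the Cauchy–Schwarz inequality and one $2\times2$ matrix. It yields monotonicity of the metric for every admissible weight $k_n>0$, and the original rate for every admissible $k_n\ge1$. The original statement also claims this rate for $k_n<1$. We show that it fails for every such weight, for suitable gains and initial conditions, and that it holds once the rate is multiplied by $k_n$. The same argument gives a strictly better rate than these whenever $k_n\ne1$.

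**Index Terms.** Multi-agent systems, leader selection, formation control, Lyapunov methods.

## I. Introduction

A group of mobile agents can track a command known to only one of its members, the leader, by spreading it through local communication. How quickly the group responds depends on which member has this role. Bounds on the convergence error are therefore natural criteria for choosing leaders (see, e.g., [1]).

Franchi and Robuffo Giordano [2] proposed to repeat the choice periodically during the motion. Their main theorem [2, Prop. 2] bounds a weighted sum of the squared formation, velocity and estimation errors by an exponential with an explicit, leader-dependent rate. Their algorithm selects the candidate for which this bound is smallest. The approach was extended to second-order agents in [3].

The only proof of this theorem that we know is the original one, which relies on a spectral lemma [2, Lemma 1]. The lemma splits a block matrix into $3\times3$ matrices, one for each eigenvalue of the grounded Laplacian, and factors their characteristic polynomials. It then orders the three families of roots and differentiates the largest to locate the worst eigenvalue. Hong, Hu and Gao [4, proof of Thm. 4] had earlier used a computation of this kind for a different leader-follower system.

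In this paper we use instead the classical method of composite Lyapunov functions, in which the couplings between subsystems are bounded so as to leave a small quadratic form in scalar variables [5], [6, Sec. 9.5]. Ström's bound on the logarithmic norm of a block matrix is a related device ([7], restated in [8, Thm. 1]). Applied directly with Euclidean norms, such estimates introduce the largest eigenvalue of the grounded Laplacian, which does not appear in the theorem. We avoid this loss by measuring the errors in the *energy norm* of the graph, and by treating the formation and velocity errors as one subsystem.

Our contributions are *i)* a short proof of the theorem that needs no spectral lemma, and *ii)* a correction of its statement. As stated in [2], the theorem allows any weight $k_n>0$ that satisfies a gain condition, and in this generality it is false. We prove it unchanged for $k_n\ge1$, show that no smaller weight can be included, and prove a corrected rate for the remaining weights. No result of [2] is used in the proofs.

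Section II recalls the model. Section III proves the bound and derives its consequences. Section IV treats the failure for $k_n<1$, which Section V illustrates with two agents. Section VI concludes.

## II. Modeling Of The Group And Of Its Tracking Errors

We adopt the model of [2]. There are $N\ge2$ agents with positions $\mathbf p_i\in\mathbb R^d$. They communicate over a connected undirected graph $\mathcal G$ with Laplacian $\mathbf L$ and neighbor sets $\mathcal N_i$. Constant vectors $\mathbf d_i$ describe the desired formation, and $\hat{\mathbf u}_i$ is agent $i$'s estimate of the reference velocity $\mathbf u_r$.

We work on an interval $[t_k,t_{k+1})$ between two selections, during which $\mathcal G$, $\mathbf u_r$ and the leader $l$ are fixed. The leader satisfies $\dot{\mathbf p}_l=\hat{\mathbf u}_l=\mathbf u_r$, and each follower $i\ne l$ obeys

$$
\begin{aligned}
\dot{\hat{\mathbf u}}_i&=-k_u\sum_{j\in\mathcal N_i}(\hat{\mathbf u}_i-\hat{\mathbf u}_j),\\
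\dot{\mathbf p}_i&=\hat{\mathbf u}_i-k_p\sum_{j\in\mathcal N_i}\big((\mathbf p_i-\mathbf p_j)-(\mathbf d_i-\mathbf d_j)\big),
\end{aligned}\tag{1}
$$

with gains $k_p,k_u>0$. The formation, velocity and estimation errors of agent $i$ are, respectively,

$$
(\mathbf p_i-\mathbf p_l)-(\mathbf d_i-\mathbf d_l),\qquad \dot{\mathbf p}_i-\mathbf u_r,\qquad \hat{\mathbf u}_i-\mathbf u_r .
$$

They vanish for $i=l$, so leaving out the leader changes no norm. We stack them over the followers into $\mathbf e_p,\mathbf e_v,\mathbf e_{\hat u}\in\mathbb R^{(N-1)d}$, and write $\mathbf e$ for the concatenation of these three vectors.

Let $\mathbf M_l$ be the grounded Laplacian, i.e., $\mathbf L$ without its $l$-th row and column, and let $\mathbf H=\mathbf M_l\otimes\mathbf I_d$. Then

$$
\begin{aligned}
\dot{\mathbf e}_p=\mathbf e_v&=-k_p\mathbf H\mathbf e_p+\mathbf e_{\hat u},\\
\dot{\mathbf e}_v&=-k_p\mathbf H\mathbf e_v-k_u\mathbf H\mathbf e_{\hat u},\\
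\dot{\mathbf e}_{\hat u}&=-k_u\mathbf H\mathbf e_{\hat u}.
\end{aligned}\tag{2}
$$

The first and third lines restate (1), and the second is the derivative of the first. We need one standard fact about the graph (cf. [4, Lemma 3]).

**Property 1.** *The symmetric matrix $\mathbf H$ is positive definite.*

*Proof.* Extend $\mathbf w\in\mathbb R^{(N-1)d}$ by $\mathbf w_l=\mathbf 0$. Then $\mathbf w^T\mathbf H\mathbf w$ is the sum of $\|\mathbf w_i-\mathbf w_j\|^2$ over the edges of $\mathcal G$. By connectedness, this sum vanishes only if every $\mathbf w_i$ equals $\mathbf w_l=\mathbf 0$. ∎

Let $\lambda>0$ be the smallest eigenvalue of $\mathbf M_l$, and hence of $\mathbf H$. It is denoted $\lambda_{2,l}$ in [2]. The energy norm $\|\mathbf w\|_{\mathbf H}=(\mathbf w^T\mathbf H\mathbf w)^{1/2}$ satisfies

$$
\lambda\|\mathbf w\|^2\le\|\mathbf w\|_{\mathbf H}^2 .\tag{3}
$$

## III. Decay Of The Tracking Performance Metric

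For a weight $k_n>0$, the error metric of [2] is

$$
\|\mathbf e\|_{k_n}^2=\frac{\|\mathbf e_p\|^2+\|\mathbf e_v\|^2}{k_n}+\|\mathbf e_{\hat u}\|^2 .
$$

The associated gain condition is

$$
\lambda^2(4k_nk_pk_u-k_u^2)>1,\tag{4}
$$

and the associated rate is

$$
\mu_l=\frac{\lambda k_1-\sqrt{1+\lambda^2k_2}}{2k_n},\tag{5}
$$

where $k_1=k_p+k_nk_u$ and $k_2=k_u^2+(k_p-k_nk_u)^2$. We say that the metric *decays at rate $r$* if every trajectory of (1) satisfies

$$
\|\mathbf e(t)\|_{k_n}^2\le\|\mathbf e(t_k)\|_{k_n}^2\,e^{-2r(t-t_k)}\qquad\forall t\in[t_k,t_{k+1}).\tag{6}
$$

The claim of [2, Prop. 2] is that, under (4), the metric decreases monotonically and decays at rate $\mu_l>0$. The next proposition is this claim when $k_n\ge1$, and corrects it when $k_n<1$.

**Proposition 1.** *In the setting of Section II, let $k_p,k_u,k_n>0$ satisfy (4). Then $\mu_l>0$ and*

$$
\frac{d}{dt}\|\mathbf e\|_{k_n}^2\le-2\mu_l\|\mathbf e\|^2 .\tag{7}
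$$

*In particular, the metric is strictly decreasing while $\mathbf e\neq\mathbf 0$. It decays at rate $\mu_l$ if $k_n\ge1$, and at rate $k_n\mu_l$ if $k_n<1$.*

*Proof.* Set

$$
x=\sqrt{\|\mathbf e_p\|_{\mathbf H}^2+\|\mathbf e_v\|_{\mathbf H}^2},\qquad z=\|\mathbf e_{\hat u}\|_{\mathbf H},\qquad g=\sqrt{\lambda^{-2}+k_u^2}.
$$

By (2), (3) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
-\frac{k_n}{2}\frac{d}{dt}\|\mathbf e\|_{k_n}^2
&=k_px^2+k_nk_uz^2-\mathbf e_p^T\mathbf e_{\hat u}+k_u\mathbf e_v^T\mathbf H\mathbf e_{\hat u}\\
&\ge k_px^2+k_nk_uz^2-\big(\lambda^{-1}\|\mathbf e_p\|_{\mathbf H}+k_u\|\mathbf e_v\|_{\mathbf H}\big)z\\
&\ge k_px^2+k_nk_uz^2-gxz\;=:\;q(x,z).
\end{aligned}\tag{8}
$$

The quadratic form $q$ has matrix

$$
\begin{pmatrix}k_p&-g/2\\-g/2&k_nk_u\end{pmatrix}.
$$

Its trace is positive, and (4) says that its determinant is positive. Hence its smaller eigenvalue,

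$$
\tfrac12\Big(k_p+k_nk_u-\sqrt{(k_p-k_nk_u)^2+g^2}\Big)=\frac{k_n\mu_l}{\lambda},
$$

is positive. Using (3) again,

$$
q(x,z)\ge\frac{k_n\mu_l}{\lambda}(x^2+z^2)\ge k_n\mu_l\|\mathbf e\|^2,
$$

which proves (7). Finally, $\|\mathbf e\|^2\ge\min\{1,k_n\}\|\mathbf e\|_{k_n}^2$, so integrating (7) gives (6) with $r=\min\{1,k_n\}\mu_l$. ∎

**Remark 1.** The proof identifies (4) as a $2\times2$ determinant condition and (5) as a rescaled eigenvalue of the same matrix. The spectrum of the graph enters only through (3), so there are no modes to separate or compare.

Inequality (8) also gives a better rate, with one formula for all weights.

**Corollary 1.** *Under the assumptions of Proposition 1, the metric decays at rate*

$$
\rho_l=\frac12\left(\lambda(k_p+k_u)-\sqrt{\lambda^2(k_p-k_u)^2+\frac{1+\lambda^2k_u^2}{k_n}}\right).
$$

*Moreover, $\rho_l\ge\min\{1,k_n\}\mu_l$, with equality only if $k_n=1$.*

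*Proof.* In the variables $(x,\sqrt{k_n}\,z)$, the matrix of $q$ has diagonal entries $k_p,k_u$ and off-diagonal entry $-g/(2\sqrt{k_n})$. Its smaller eigenvalue is $\rho_l/\lambda$, which is positive because $q$ is positive definite. Thus

$$
q(x,z)\ge\frac{\rho_l}{\lambda}(x^2+k_nz^2)\ge k_n\rho_l\|\mathbf e\|_{k_n}^2,
$$

and (8) gives decay at rate $\rho_l$.

Now let $(x_0,\sqrt{k_n}\,z_0)$ be an eigenvector for $\rho_l/\lambda$. Both its entries are nonzero because $g\ne0$. We have

$$
\rho_l(x_0^2+k_nz_0^2)=\lambda q(x_0,z_0)\ge k_n\mu_l(x_0^2+z_0^2)\ge\min\{1,k_n\}\mu_l(x_0^2+k_nz_0^2),
$$

and the last inequality is strict unless $k_n=1$. ∎

**Remark 2.** Let $T=t_{k+1}-t_k$, and let $\mathbf e(t_k,l)$ be the error that results from choosing leader $l$ at $t_k$. The rule of [2] minimizes $\|\mathbf e(t_k,l)\|_{k_n}^2e^{-2\mu_lT}$ over the candidates. For a candidate satisfying (4), Proposition 1 shows that this cost bounds $\|\mathbf e(t_{k+1}^-)\|_{k_n}^2$ when $k_n\ge1$. With $\rho_l$ in place of $\mu_l$, the restriction $k_n\ge1$ can be dropped. Both rates are computed from the same data, namely $\lambda$, $k_p$, $k_u$ and $k_n$.

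## IV. Failure Of The Original Rate For Weights Below One

The proof in [2] also arrives at (7). It then integrates this inequality as if its right-hand side contained $\|\mathbf e\|_{k_n}^2$ rather than $\|\mathbf e\|^2$. That step is valid for $k_n\ge1$. We now show that, for smaller weights, the conclusion itself can fail.

**Proposition 2.** *Fix any $k_n\in(0,1)$, any connected undirected graph with $N\ge2$, and any leader $l$. There are gains $k_p,k_u>0$ satisfying (4) for which the metric does not decay at rate $\mu_l$.*

*Proof.* Write $c=k_n$. For a parameter $s\ge1$, set

$$
a=s(c+1/c),\qquad k_p=a/\lambda,\qquad k_u=2s/\lambda .
$$

The left-hand side of (4) equals $s^2(8c^2+4)>1$, so (4) holds and $\mu_l>0$. Also $\lambda k_1=a+2cs$ and $\lambda^2k_2=4s^2+s^2(1/c-c)^2=a^2$. Therefore

$$
\mu_l=s-\frac{\sqrt{1+a^2}-a}{2c}\ge s-\frac1{2c}.
$$

Let $\mathbf w$ be a unit vector with $\mathbf H\mathbf w=\lambda\mathbf w$, and let $\xi=(1+c)/a$. Since $a\ge2$, we have $\xi\le1$. Choose the followers' positions and estimates at $t_k$ so that $\mathbf e_p=\xi\mathbf w$ and $\mathbf e_{\hat u}=\mathbf w$. At that instant, (2) gives

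$$
\dot{\mathbf e}_p=\mathbf e_v=-c\,\mathbf w,\qquad \dot{\mathbf e}_v=s(c^2-1)\mathbf w,\qquad \dot{\mathbf e}_{\hat u}=-2s\,\mathbf w .
$$

Writing $V=\|\mathbf e\|_{k_n}^2$, we obtain

$$
V(t_k)=1+c+\xi^2/c\ge1+c,\qquad \tfrac12\dot V(t_k)=-\xi-s(1+c^2).
$$

Consequently,

$$
\tfrac12\dot V(t_k)+\mu_lV(t_k)\ge s\,c(1-c)-1-\frac{1+c}{2c},
$$

which is positive for large $s$. For such $s$, the function $V(t)e^{2\mu_l(t-t_k)}$ has a positive right derivative at $t_k$. Hence (6) with $r=\mu_l$ is violated for all $t>t_k$ sufficiently close to $t_k$. ∎

## V. Numerical Example

The failure already occurs with small gains. Take two agents joined by an edge, so that $\lambda=1$, and let $k_p=3$, $k_u=2$, $k_n=1/2$ and $t_k=0$. Condition (4) reads $8>1$, and (5) gives $\mu_l=1$. Along one coordinate axis, (2) has the solution

$$
e_p=11e^{-2t}-6e^{-3t},\qquad e_v=-22e^{-2t}+18e^{-3t},\qquad e_{\hat u}=11e^{-2t},
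$$

for which

$$
\|\mathbf e(t)\|_{k_n}^2=1331e^{-4t}-1848e^{-5t}+720e^{-6t}.
$$

At $t=0$ this function has value $203$ and slope $-404$. The bound claimed in [2] is $203e^{-2t}$, whose initial slope is $-406$, so it is exceeded for small $t>0$. For these gains, Proposition 1 guarantees the rate $1/2$, and Corollary 1 the rate $(5-\sqrt{11})/2\approx0.84$.

## VI. Conclusions And Future Works

In the energy norm of the graph, the error bound underlying online leader selection reduces to a quadratic form in two scalars. The rate stated in [2] is valid for all gains satisfying (4) if and only if $k_n\ge1$. Under (4), the rate $\rho_l$ is valid for every $k_n>0$.

These estimates concern one interval with a fixed leader, graph and reference. They do not control the jumps of the metric when any of these changes. It remains to be seen whether the same argument also shortens the second-order analysis of [3].

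## References

[1] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach," arXiv:1306.4949.

[2] A. Franchi and P. Robuffo Giordano, "Online leader selection for improved collective tracking and formation maintenance," arXiv:1305.5719. The statements and numbering cited here are those of the arXiv text.

[3] A. Franchi, P. Robuffo Giordano, and G. Michieletto, "Online leader selection for collective tracking and formation control: The second-order case," *IEEE Trans. Control of Network Systems*, vol. 6, no. 4, 2019.

[4] Y. Hong, J. Hu, and L. Gao, "Tracking control for multi-agent consensus with an active leader and variable topology," *Automatica*, vol. 42, no. 7, 2006; arXiv:0705.0403.

[5] M. Araki, *Stability of Composite Control Systems*, thesis, Kyoto University, 1971.

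[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[7] T. Ström, "On logarithmic norms," *SIAM J. Numer. Anal.*, vol. 12, no. 5, 1975.

[8] R. Ofir, M. Margaliot, Y. Levron, and J.-J. Slotine, "A sufficient condition for $k$-contraction of the series connection of two systems," arXiv:2105.07678.
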